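# Asymptotically Delay-Optimal Computation Offloading over Long Cascades: A Closed-Form Policy and Random-Matrix Queue Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile edge computing (MEC), offloaded tasks pass through a cascade of coupled queues, and the delay-optimal control of such cascades is usually approximated. We solve this control problem asymptotically for long cascades. A terminal with random arrivals either computes locally or offloads over $K$ non-interfering, statistically identical fading hops to a server of constant capacity. Let $b$ be the average backlog per hop. As $K$ and $b$ tend to infinity, at any relative speed, the least excess power is $(1+o(1))\pi^2a\sigma^4/(6b^2)$, where $a$ and $\sigma$ are explicit water-filling parameters. This value is attained by a multi-level water-filling policy whose priority function is a closed-form sum of log-sines. The optimum is also rigid. Under every asymptotically optimal policy, consecutive queue lengths converge in law to the bulk eigenvalue spacings of the Gaussian unitary ensemble, and the mean rates approach the same closed form. Finally, if the rates follow a fixed continuous rule that sees only $R$ queues on each side, the excess power is larger by a factor of at least $1+c_1/R^2$.

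## I. Introduction

A mobile terminal (MT) that offloads its tasks saves energy by waiting for good channel states, and it pays for the saving in delay. Meng, Wang, Wang, Lau and Zhang [1] observed that when the MEC server has finite capacity, the tasks wait in a *cascade*: the departures of one queue are the arrivals of the next. They sought a closed-form delay-optimal policy that uses remote queue state information (RQSI). Their proposal is multi-level water-filling driven by an approximate priority function, which is a sum of one term per queue.

That approximation leaves three questions about cascade coupling open. What is the best power–delay tradeoff? What is the optimal priority function? How far along the cascade does the coupling reach? We answer them for a server reached through a long chain of identical hops. There are two obstacles.

- **Challenges due to the cascade coupling:** Every transmission changes two queues. The Bellman equation has $K+1$ queue variables and does not separate.
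- **Challenges due to the growing dimension:** Diffusion approximations normally fix the network before the delay grows. Here the number of queues may be far larger than the backlog of any one of them.

The key observation is that the cumulative transmissions of the hops behave like particles that may not cross. The queues are the gaps between the particles, and the excess power is the kinetic energy of free fermions. All results below concern the model of Section III in the limit $K,b\to\infty$.

- We determine the optimal tradeoff between average power and average delay, including its constant, over all causal policies (Theorem 3).
- We give a closed-form policy that uses only blocks of $m$ hops. Its excess power is within the factor $(1+\frac1m)(1+\frac1{2m})$ of the optimum (Theorem 2).
- We prove that every asymptotically optimal policy produces random-matrix queue lengths, whatever the fading law, and uses essentially the same rates (Theorem 4).
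- We prove that no fixed continuous rule of finite range is asymptotically optimal (Theorem 5). This covers priority functions that apply one smooth function to each scaled queue.

Section II reviews related work, and Section III sets up the problem. Section IV derives conditions that every policy satisfies. Section V presents the policy and the tradeoff. Section VI describes all optimal policies, Section VII treats short-range policies, and Section VIII concludes. The longer proofs are in the appendices.

## II. Related Works

### A. Computation Offloading and Power–Delay Tradeoffs

Berry and Gallager [2] proved that on one fading link, the excess power at delay $D$ is $\Omega(1/D^2)$. Neely [3] extended this law to multiuser downlinks and attained it up to logarithmic factors. Huang and Neely [4] obtained similar guarantees in general networks, with a vanishing fraction of dropped packets. For MEC systems with server queues, Lyapunov optimization gives excess power $O(1/D)$ [5]. Khanna [6] gives competitive ratios for stochastic speed scaling that do not depend on the network. None of these works identifies the optimal constant for a cascade.

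### B. Controlled Queues and Random Matrices

Optimal service rates for queues in series are known to be monotone [7]. One-dimensional Brownian drift control has a closed-form solution [8], while high-dimensional versions are solved numerically [9].

Several ideas that we use are classical:

- the logarithmic transformation from control problems to eigenvalue problems [10];
- the variational formula of Donsker and Varadhan [11];
- Girardeau's identification of impenetrable particles with free fermions [12], from which the energy $\pi^2/3$ per particle comes;
- Dyson's Brownian motion [13].

The closest precedents are the following. Popkov, Schütz and Simon [14] found a log-sine potential for an exclusion process conditioned on a large current. Carmona, Cerenzia and Palmer [15] constructed continuous-time games whose equilibria are Dyson Brownian motions. Erbar, Huesmann and Leblé [16] characterized the sine process as the unique minimizer of a free energy. Random matrices also describe the transient behavior of *uncontrolled* tandem queues [17].

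In our problem no repulsion is built into the cost. To our knowledge, the exact tradeoff, its uniformity in $K$, and the rigidity of optimal policies are new.

## III. System Model and Problem Formulation

### A. MEC System Model

Time is slotted and data are measured in nats. The MT is connected to the server by $K$ hops on separate bands. In slot $n$, hop $i$ has gain $H_i(n)$, and sending $r_i(n)\ge0$ over it takes power
$$p(r_i,H_i)=(e^{r_i}-1)/H_i .$$
The gains are i.i.d. over hops and slots. They are positive and have a bounded density and a finite mean, which includes Rayleigh fading.

The arrivals $A(n)\in[0,A_{\max}]$ are i.i.d. and independent of the gains, with mean $\lambda>0$ and variance $\sigma_A^2$. The MT computes $v(n)\ge0$ locally at power $cv^2$, where $c>0$. The server computes at most $\mu>0$ per slot. The power cost is the computing power plus the transmit power per hop:
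$$P(n)=cv(n)^2+\frac1K\sum_{i=1}^Kp(r_i(n),H_i(n)).$$
For $K=1$ this is the model of [1] with a constant number of CPU cycles per nat.

### B. Queue Dynamics

Let $Q_0$ be the backlog at the MT, $Q_1,\dots,Q_{K-1}$ those at the relays, and $Q_K$ that at the server. All start empty. With primes denoting the next slot,
$$Q_0'=Q_0-r_1-v+A,\qquad Q_i'=Q_i-r_{i+1}+r_i\ \ (0<i<K),\qquad Q_K'=Q_K-s+r_K,$$
where $s=\min\{Q_K,\mu\}$. Write $|Q|=\sum_iQ_i$.

### C. Computation Offloading Policy

**Definition 1 (Offloading Policy).** A policy $\Omega$ chooses $v,r_1,\dots,r_K$ from the history $\mathcal F_n$ before slot $n$ and the current gains, subject to $r_1+v\le Q_0$ and $r_{i+1}\le Q_i$.

Let $\bar P$ and $\bar Q$ be the upper long-run averages of $\mathbb EP(n)$ and $\mathbb E|Q(n)|$. As in [1], the average delay is $\bar D=\bar Q/\lambda$.

### D. Problem Formulation

Let $\Phi(r)$ be the least mean power that gives one hop the mean rate $r$. This function is convex. It is attained by water-filling, $r_\nu(H)=(\ln\nu H)^+$, at the level $\nu=\Phi'(r)$. Define
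$$P^*=\min_{0\le x\le\min(\lambda,\mu)}\{c(\lambda-x)^2+\Phi(x)\},$$
and let $x$ denote the minimizer. We assume $x>0$, which always holds under Rayleigh fading. Also $x<\lambda$, because $\Phi'(\lambda)>0$. The cases $x<\mu$ and $x=\mu$ are the computation sufficient and computation constrained scenarios of [1], and we treat both. Put
$$w=\Phi'(x),\qquad a=\Phi''(x)=\frac{w}{\Pr(wH>1)},\qquad \sigma^2=\operatorname{Var}r_w(H),\qquad \Gamma=\frac{\pi^2}{6}a\sigma^4 .$$

**Problem 1 (Delay-Optimal Offloading).** Determine
$$\varepsilon^*(K,b)=\inf\{\bar P(\Omega)-P^*:\ \bar Q(\Omega)\le Kb\}.$$

**Definition 2 (Admissible Sequence).** A sequence of triples $(K,b,\Omega)$ is *admissible* if $K\to\infty$, $b\to\infty$, $\bar Q(\Omega)\le Kb$, and its *loss factor*
$$\gamma=\limsup\ b^2(\bar P(\Omega)-P^*)/\Gamma$$
is not $+\infty$. All other model parameters are fixed.

We observe a policy at a uniformly random hop $J\in\{1,\dots,K\}$ and a uniformly random slot $n<n_*$. Expectation under this sampling is written $\langle\cdot\rangle$, and quantities with out-of-range indices are set to zero. The horizon $n_*$ is any integer with
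$$n_*\ge b^3,\qquad \mathbb E|Q(n_*)|\le n_*b^{-3},\qquad \langle P\rangle\le\bar P+b^{-3},\qquad \langle|Q|\rangle\le Kb+1. \tag{1}$$
All large horizons qualify. Indeed, bounded arrivals give $|Q(n)|^2\le2A_{\max}\sum_{j\le n}|Q(j)|$, so $\mathbb E|Q(n)|=O(\sqrt n)$.

We describe the action of hop $i$ by its *normalized rate offset*
$$u_i=b\,\big(\mathbb E[r_i\mid\mathcal F_n]-x\big)/\sigma^2 .$$

## IV. Optimality Conditions via a Virtual Particle System

### A. Virtual Particle System

Under water-filling, the cumulative transmission of a hop, centered by $xn$, is a random walk with variance $\sigma^2$ per slot. Giving it a small drift $t$ costs about $at^2/2$ beyond the linear term. The continuous-time Bellman operator is therefore $\frac{\sigma^2}{2}\Delta V-\frac1{2a}|\nabla V|^2$, and the substitution $V=-a\sigma^2\ln\psi$ turns the Bellman equation into a Laplace eigenvalue problem. This is only motivation; all proofs are in discrete time.

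Let $\mathcal A_N=\{1>z_1>\dots>z_N>0\}$, and let $\mathcal R$ consist of the vectors $\mathbf e_i$ and $(\mathbf e_i\pm\mathbf e_l)/2$ for $i<l$. Then $\mathcal A_N=\{z:0<\alpha\cdot z<1\text{ for all }\alpha\in\mathcal R\}$. Define
$$\psi_N(z)=\prod_{\alpha\in\mathcal R}\sin(\pi\,\alpha\cdot z).$$
Since $\sin j\theta/\sin\theta$ is a polynomial of degree $j-1$ in $\cos\theta$, the Vandermonde identity shows that $\psi_N$ is a constant multiple of $\det[\sin(\pi jz_i)]_{i,j\le N}$. Hence
$$-\Delta\psi_N=\Lambda_N\psi_N,\qquad \Lambda_N=\pi^2\sum_{j=1}^Nj^2=\frac{\pi^2}3N\big(N+\tfrac12\big)(N+1). \tag{2}$$
For $X\in T\mathcal A_N$, put
$$\omega_i(X,T)=\frac{\partial}{\partial X_i}\ln\psi_N\Big(\frac XT\Big)=\frac\pi T\cot\frac{\pi X_i}T+\frac\pi{2T}\sum_{l\ne i}\Big[\cot\frac{\pi(X_i-X_l)}{2T}+\cot\frac{\pi(X_i+X_l)}{2T}\Big]. \tag{3}$$

Given consecutive backlogs $q=(q_0,\dots,q_N)$, set $T=q_0+\dots+q_N$ and $X_i=q_i+\dots+q_N$. This makes $\omega_i$ a function of $q$, which we set to zero if some $q_l=0$.

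Hop $i$ of this window fills $q_i$ and drains $q_{i-1}$. We therefore write $\partial_i=\partial/\partial q_i-\partial/\partial q_{i-1}$ for $0\le i\le N+1$, omitting absent terms. For functions of $q$, let $\nabla=(\partial_0,\dots,\partial_{N+1})$ and $\Delta=\sum_i\partial_i^2$. For $1\le i\le N$, the operator $\partial_i$ is $\partial/\partial X_i$ at fixed $T$. The norm $\|\cdot\|$ is that of $L^2(dq)$.

### B. Optimality Conditions for Problem 1

**Theorem 1 (Optimality Conditions).** *Consider an admissible sequence. Each subsequence has a further subsequence along which $(Q_{J+i}/b)_{i\in\mathbb Z}$ converges in law to a stationary sequence $(q_i)$ with $\mathbb Eq_0\le1$. For every $N\ge1$ the following hold.*

1. *The vector $(q_0,\dots,q_N)$ has a density $\phi^2$ with $\phi\in H^1_0((0,\infty)^{N+1})$, and*
$$\Lambda_N\mathbb E[T^{-2}]+\sum_{i=1}^N\|\partial_i\phi-\omega_i\phi\|^2=\sum_{i=1}^N\|\partial_i\phi\|^2\le\|\nabla\phi\|^2\le\frac{\pi^2}3\gamma(N+2). \tag{4}$$
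2. *The loss factor satisfies $\gamma\ge1$.*
3. *For every $M>0$, with $\omega_i$ evaluated at $(Q_J,\dots,Q_{J+N})/b$,*
$$\limsup\ \frac1N\sum_{i=1}^N\big\langle\min\{M,(u_{J+i}-\omega_i)^2\}\big\rangle\le40(\gamma-1)+\frac{60}N. \tag{5}$$

*Proof:* See Appendix A. ∎

## V. Asymptotically Delay-Optimal Offloading Policy

### A. Closed-Form Offloading Structure

Fix $m\ge1$ and split the hops into $n_B=\lceil K/m\rceil$ consecutive blocks of size $m$. The last block may be shorter, and it then uses its own size in place of $m$. Put $W_0=b\sqrt K$, and define $W$ by
$$n_B(W+x)+W_0+A_{\max}=Kb .$$
Thus $W\sim mb$. Let $d(z)=\min_{\alpha\in\mathcal R}\sin(\pi\,\alpha\cdot z)$, and fix a point $z^*\in\mathcal A_m$.

**Definition 3 (Block Policy $\Omega_m$).** Block $k$ keeps counters $Y\in W\mathcal A_m$, initially $Wz^*$, and the number $S_k$ of slots in which it has been active. It is *active* in a slot if all its gains are at least $b^{-6}$ and $S_k$ does not exceed the count of any neighboring block. An inactive block sends nothing. An active block chooses nominal rates as follows and then adds $r_i-x$ to $Y_i$.

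- *Regular slot*, when $d(Y/W)\ge W^{-9/10}$:
$$r_i=\min\{(\ln w_iH_i)^+,\,W^{1/20}\},\qquad w_i=\Phi'\big(x+\sigma^2\omega_i(Y,W)\big). \tag{6}$$
- *Recovery slot*, otherwise: $r_i=x+x(z_i^*-Y_i/W)$.

The MT keeps a counter $U\in(0,W_0)$, initially $W_0/2$.

- If $\sin(\pi U/W_0)\ge W_0^{-9/10}$, it sets $v_0=\lambda-x-\sigma_A^2\frac{\pi}{W_0}\cot\frac{\pi U}{W_0}$ and adds $A-v_0-x$ to $U$.
- Otherwise it sets $v_0=A_{\max}+1$ and adds $\frac12-U/W_0$ to $U$.

The nominal computing rate $v$ is $v_0$ if block 1 is active and $v_0+x$ if not. Each nominal rate is executed as far as the available data allow, and transmission has precedence at the MT.

**Remark 1 (Structure of the Policy).** To first order, (6) is multi-level water-filling with $w_i=w-\partial V/\partial Y_i$ and the priority function
$$V(Y)=-a\sigma^2\ln\psi_m(Y/W).$$
Here $Y_i-Y_l$ is the nominal backlog between hops $i$ and $l$. Far from the ends of a block, the leading terms of $\omega_i$ are $1/(Y_i-Y_l)$. Each hop thus reacts to the *reciprocal of the cumulative backlog* that separates it from every other hop.

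**Theorem 2 (Performance of the Block Policy).** *Fix $m$. For all large $K$ and $b$, the policy $\Omega_m$ keeps $|Q(n)|\le Kb$ in every slot, and*
$$\limsup_{K,b\to\infty}\ b^2\big(\bar P(\Omega_m)-P^*\big)\le\Big(1+\frac1m\Big)\Big(1+\frac1{2m}\Big)\Gamma .$$

*Proof:* See Appendix B. ∎

### B. Optimal Power–Delay Tradeoff

**Theorem 3 (Exact Tradeoff).** *With no condition on the relative growth of $K$ and $b$,*
$$\lim_{K,b\to\infty}b^2\varepsilon^*(K,b)=\Gamma=\frac{\pi^2}6a\sigma^4 .$$
*For the weighted cost of [1], with weights $\alpha,\beta>0$, if $K\to\infty$ and $\beta/(\alpha K)\to\infty$, then*
$$\inf_\Omega\{\alpha\bar D+\beta\bar P\}=\beta P^*+\Big(\frac32+o(1)\Big)(2\beta\Gamma)^{1/3}\Big(\frac{\alpha K}\lambda\Big)^{2/3}.$$

*Proof:* The lower bound is part 2 of Theorem 1, applied to arbitrary subsequences. The upper bound is Theorem 2 with $m\to\infty$.

The weighted optimum equals $\beta P^*+\inf_b\{\alpha Kb/\lambda+\beta\varepsilon^*(K,b)\}$. Since $\varepsilon^*$ is nonincreasing in $b$, the first claim shows that bounded values of $b$ cost at least a constant times $\beta$. They are therefore not optimal. For large $b$, replace $\varepsilon^*$ by $(1+o(1))\Gamma/b^2$ and minimize. ∎

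**Remark 2 (Insights).** The constant does not depend on $\sigma_A^2$, and it depends on the server capacity only through $x$. Under unit-mean Rayleigh fading,
$$x=E_1(1/w),\qquad a=we^{1/w},\qquad \sigma^2=2\int_{1/w}^\infty\frac{\ln(wh)}{h}e^{-h}\,dh-x^2,$$
where $E_1$ is the exponential integral.

## VI. Structure of All Asymptotically Optimal Policies

Call an admissible sequence *asymptotically optimal* if $\gamma=1$. Such sequences exist: take $\Omega_m$ with $m$ growing slowly.

Let $\mathsf G_k$ be the joint law of $k$ consecutive bulk eigenvalue spacings of the Gaussian unitary ensemble (GUE), normalized to mean one. Equivalently, it is the law of $k$ consecutive gaps of the sine process [18], [19].

**Theorem 4 (Universality).** *For every asymptotically optimal sequence and every $k$,*
$$\frac1b(Q_{J+1},\dots,Q_{J+k})\ \Longrightarrow\ \mathsf G_k .$$
*Moreover, for every $N$, the left side of (5) is at most $60/N$.*

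*Proof:* See Appendix C. ∎

**Remark 3 (Insights).** The limit law depends on neither the policy nor the fading distribution. The density of $\mathsf G_1$ behaves like $\pi^2t^2/3$ near zero, and its tail is $\exp(-(1+o(1))\pi^2t^2/8)$ [19]. Optimal control therefore avoids both nearly empty and long queues. The second claim says that, at most hops and in most slots, the closed form (3) is forced.

## VII. Performance Comparison with Short-Range Policies

**Definition 4 (Range).** An admissible sequence has *range* $R\ge1$ if there is a fixed continuous function $\mathcal U:(0,\infty)^{2R}\to\mathbb R$ such that
$$u_J-\mathcal U(Q_{J-R}/b,\dots,Q_{J+R-1}/b)\to0\quad\text{in probability}.$$

An example is water-filling at the level $w+\partial V/\partial Q_{i-1}-\partial V/\partial Q_i$, where
$$V=\sum_iV_0(Q_i/b,\dots,Q_{i+R-1}/b)$$
and $V_0$ is a fixed $C^1$ function on the open orthant. The rule may be changed arbitrarily when a nearby queue is $o(b)$. The case $R=1$ is the homogeneous version of the separable form used in [1].

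**Theorem 5 (Distant RQSI Is Necessary).** *There is an absolute constant $c_1>0$ such that every admissible sequence of range $R$ has $\gamma\ge1+c_1/R^2$.*

*Proof:* See Appendix D. ∎

## VIII. Conclusion

For long cascades of identical, non-interfering hops with large backlog per hop, we determined the optimal power–delay tradeoff and a closed-form policy that attains it. We also showed that the optimal queue law is universal and that the coupling has unbounded range.

Two questions remain open. We have not determined the constant for a fixed number of hops, including $K=1$. There is also a gap between the loss $\Omega(R^{-2})$ of range-$R$ rules and the loss $O(1/m)$ of the block policy, which uses internal counters.

## Appendix A: Proof of Theorem 1

By (1), $\langle Q_{J+i}\rangle\le b+1$, which gives tightness and $\mathbb Eq_0\le1$. Shifting $J$ by one changes its law by $O(1/K)$, so every limit is stationary. We work along a convergent subsequence. This suffices for (5) too, because its right side does not depend on the subsequence.

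**Step 1: Excess power.** Put $\xi_i=r_w(H_i)-x$ and $\eta_i=r_i-r_w(H_i)$. Define the reduced cost
$$\ell_i=p(r_i,H_i)-p(r_w(H_i),H_i)-w\eta_i .$$
If $wH_i\ge1$, then $\ell_i=w(e^{\eta_i}-1-\eta_i)$. If $wH_i<1$, then $\eta_i\ge0$ and $\ell_i$ is at least this value. So for some $c_0>0$,
$$\ell_i\ge c_0\min\{\eta_i^2,|\eta_i|\}. \tag{7}$$

Flow conservation and (1) give $\langle r_i\rangle=\langle s\rangle+O(b^{-3})$ uniformly in $i$, and $\langle v\rangle=\lambda-\langle s\rangle+O(b^{-3})$. Bounding $cv^2$ below by its tangent at $\lambda-x$, we obtain
$$\langle P\rangle-P^*\ge\langle\ell_J\rangle+[2c(\lambda-x)-w](x-\langle s\rangle)-O(b^{-3}).$$
The bracket vanishes if $x<\mu$. If $x=\mu$, the bracket and $x-\langle s\rangle$ are both nonnegative. Hence
$$\limsup\frac{2b^2}{a\sigma^4}\langle\ell_J\rangle\le\frac{\pi^2}3\gamma. \tag{8}$$

**Step 2: A drift inequality.** Condition on $J\le K-N-1$, an event whose probability tends to one. Relabel the hops $J,\dots,J+N+1$ as $0,\dots,N+1$. Let $q=(Q_J,\dots,Q_{J+N})/b$ and $\ell=\sum_{i=0}^{N+1}\ell_i$. In one slot, $q$ moves by $(\xi_i+\eta_i)/b$ in the direction of $\partial_i$ for each $i$. The constant $x$ cancels because $\sum_i\partial_i=0$.

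Let $f\in C_b^3(\mathbb R^{N+1})$, meaning that $f$ and its first three derivatives are bounded. Let $\tilde q$ be the position that would be reached with $\eta=0$. Then
$$\Big|f(q')-f(\tilde q)-\frac{\eta\cdot\nabla f(q)}b\Big|\le C\frac{|\eta|}b\min\Big\{1,\frac{|\xi|+|\eta|}b\Big\}\le C'\Big(\frac\ell b+\frac{|\xi|^2}{b^3}\Big).$$
The last step uses (7), together with $|\eta||\xi|/b^2\le|\eta|^2/b+|\xi|^2/b^3$ when $|\eta|\le1$.

The $\xi_i$ are i.i.d. and centered, and all their moments are finite. Hence
$$\mathbb E[f(\tilde q)-f(q)\mid\mathcal F_n]=\frac{\sigma^2}{2b^2}\Delta f(q)+O(b^{-3}).$$
Also $\mathbb E[\eta_i\mid\mathcal F_n]=\sigma^2u_i/b$, and $\langle\ell\rangle=O(b^{-2})$ by (8). Telescoping over the horizon gives
$$\langle\Delta f+2u\cdot\nabla f\rangle=O(1/b). \tag{9}$$

Let $\Theta(t)=\Phi(x+t)-\Phi(x)-wt$. The definition of $\Phi$ gives $\mathbb E[\ell_i\mid\mathcal F_n]\ge\Theta(\sigma^2u_i/b)$. The convex functions $u\mapsto\frac{2b^2}{a\sigma^4}\Theta(\sigma^2u/b)$ converge to $u^2$ locally uniformly. By convexity, uniformly in $u$ and in bounded $g$,
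$$\frac{2b^2}{a\sigma^4}\Theta(\sigma^2u/b)+2ug+g^2\ge\min\{M,(u+g)^2\}-o(1).$$
Take $g=\partial_if$, sum over $i$, and use (8) and (9). This gives
$$\mathbb E[\Delta f-|\nabla f|^2]+\limsup\sum_{i=0}^{N+1}\big\langle\min\{M,(u_i+\partial_if)^2\}\big\rangle\le\frac{\pi^2}3\gamma(N+2), \tag{10}$$
where $\mathbb E$ refers to the limit law.

**Step 3: The limit density.** We use the following form of the Donsker–Varadhan formula [11].

**Lemma 1.** *Let $\rho$ be a probability measure on $\mathbb R^{N+1}$ with $I:=\sup_{f\in C_b^3}\int(\Delta f-|\nabla f|^2)\,d\rho<\infty$. Then $\rho=\phi^2dq$ with $\phi\in H^1$, and $\|\nabla\phi\|^2=I$.*

*Proof:* The test class is translation invariant, so each Gaussian mollification $\rho_\delta$ of $\rho$ has supremum at most $I$. Take $f=-\frac12\ln(\rho_\delta+t)$ with $t>0$ and integrate by parts. This gives $\frac14\int|\nabla\rho_\delta|^2/(\rho_\delta+t)\le I$. Letting $t\downarrow0$ yields $\|\nabla\sqrt{\rho_\delta}\|^2\le I$.

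By Rellich's theorem, a subsequence of $\sqrt{\rho_\delta}$ converges, weakly in $H^1$ and strongly in $L^2_{\rm loc}$, to some $\phi$. Then $\rho=\phi^2dq$ and $\|\nabla\phi\|^2\le I$. The reverse inequality follows from the identity
$$\int(\Delta f-|\nabla f|^2)\phi^2\,dq=\|\nabla\phi\|^2-\|\nabla\phi+\phi\nabla f\|^2. \tag{11}$$
∎

Together with (10), the lemma gives the last inequality in (4). Since $\phi$ vanishes outside the orthant, it lies in $H^1_0$ of the open orthant.

For smooth $\phi$ with compact support there, the equality in (4) follows by integrating by parts, because (2) gives $\sum_{i=1}^N(\partial_i\omega_i+\omega_i^2)=-\Lambda_N/T^2$. We have $|\omega_i|\le C_N\sum_lq_l^{-1}$ and $|\partial_j\omega_i|\le C_N\sum_lq_l^{-2}$. Hardy's inequality $\|\phi/q_l\|\le2\|\partial\phi/\partial q_l\|$ therefore extends the equality to all of $H_0^1$.

Since $\mathbb ET\le N+1$, Jensen's inequality gives
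$$\Lambda_N\mathbb E[T^{-2}]\ge\frac{\pi^2N^3}{3(N+1)^2}\ge\frac{\pi^2}3(N-2). \tag{12}$$
Comparing with (4) and letting $N\to\infty$ proves $\gamma\ge1$.

**Step 4: The rates.** Put
$$\Sigma_N=\frac{\pi^2}3\gamma(N+2)-\Lambda_N\mathbb E[T^{-2}]\le\frac{\pi^2}3\big[3N(\gamma-1)+4\big]. \tag{13}$$
By Lemma 1 and (11), we can choose $f$ with $\|\nabla\phi+\phi\nabla f\|^2\le1$. For this $f$, the limsup in (10) is at most $\Sigma_N+1$. By (4),
$$\sum_{i=1}^N\mathbb E(\omega_i+\partial_if)^2\le2\Sigma_N+2 .$$
The function $\min\{M,(\omega_i+\partial_if)^2\}$ is bounded and almost surely continuous under the limit law. The triangle inequality therefore bounds $N$ times the left side of (5) by
$$2(\Sigma_N+1)+2(2\Sigma_N+2)=6\Sigma_N+6 .$$
To sharpen this, write $\Sigma_N=\Sigma'+\Sigma''$, where $\Sigma'=\frac{\pi^2}{3}\gamma(N+2)-\|\nabla\phi\|^2\ge0$ and $\Sigma''\ge0$. The two bounds just used hold with $\Sigma'$ and $\Sigma''$, respectively, in place of $\Sigma_N$. The total is thus at most $4\Sigma_N+6\le40N(\gamma-1)+60$. ∎

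## Appendix B: Proof of Theorem 2

In this appendix, $\langle\cdot\rangle$ denotes a long-run time average of expectations, taken along any sequence of horizons on which the averages converge. Constants may depend on $m$ but not on $K$ or $b$.

**Lemma 2 (Barrier).** *Fix $m$, $\varsigma>0$, $\kappa>0$ and $z^*\in\mathcal A_m$. Let $Z(0)=z^*$ and $Z'=Z+\xi/W$, with $\xi=0$ in inactive slots. Given the past and given that the slot is active, suppose the following.*

- *If $d(Z)\ge W^{-9/10}$ (a regular slot), then $|\xi|=O(W^{1/20})$ and, uniformly,*
$$\mathbb E\xi=\frac{\varsigma^2}W\nabla\ln\psi_m(Z)+O(W^{-5/2}),\qquad\mathbb E\xi\xi^{\mathsf T}=\varsigma^2\mathrm{Id}+o(1).$$
- *Otherwise (a recovery slot), $\xi=\kappa(z^*-Z)$.*

*Then, for large $W$, the process stays in $\mathcal A_m$ with $d(Z)\ge\frac12W^{-9/10}$, and*
$$\langle1_{\rm rec}\rangle=O(W^{-9/4}),\qquad\langle1_{\rm reg}|\nabla\ln\psi_m|^2\rangle\le\Lambda_m+o(1),\qquad\langle1_{\rm reg}\nabla\ln\psi_m\rangle=o(1/W).$$

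*Proof:* A regular step has length $o(d)$. A recovery step moves toward $z^*$ and does not decrease $d$, because $d$ is concave on $\mathcal A_m$. This proves the first claim.

Let $f=-\ln\psi_m$ and $F=e^{f/2}$. For $j\le3$, their derivatives of order $j$ are $O(d^{-j})$ and $O(Fd^{-j})$, respectively. Both $d$ and $F$ change by a factor $1+o(1)$ along any step. By (2),
$$|\nabla f|^2+\Lambda_m=\Delta f=\pi^2\sum_{\alpha\in\mathcal R}\frac{|\alpha|^2}{\sin^2(\pi\alpha\cdot z)}\ge d^{-2}. \tag{14}$$

In a regular slot, $|\xi|/(Wd)=O(W^{-1/20})$. Taylor's formula and (14) give
$$W^2\,\mathbb E[f(Z')-f(Z)]=\tfrac{\varsigma^2}2\big(\Lambda_m-|\nabla f|^2\big)+o(d^{-2}), \tag{15}$$
$$W^2\,\mathbb E[F(Z')-F(Z)]=\tfrac{\varsigma^2}8F\,(3\Lambda_m-\Delta f)+o(Fd^{-2}).$$

For fixed $t^*\in(0,1)$ and all $t\in(0,1)$, we have $-\pi\cot(\pi t)(t^*-t)\le C-c_0/\sin\pi t$. Summing over $\mathcal R$ gives $\nabla f\cdot(z^*-z)\le C-c_0/d$. In a recovery slot, $d\to0$ and $Wd\to\infty$. So for large $W$ the function $f$ decreases, and $W^2[F(Z')-F(Z)]\le-Fd^{-2}$.

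The function $F$ is bounded wherever $d$ is bounded below. Hence, in every active slot,
$$W^2\,\mathbb E[F(Z')-F(Z)]\le C-c_0Fd^{-2}.$$
Since $\psi_m\le d$, we have $F\ge d^{-1/2}$. Telescoping gives $\langle1_{\rm active}\,d^{-5/2}\rangle\le C$, and so $\langle1_{\rm rec}\rangle=O(W^{-9/4})$.

Telescoping (15), and using (14) for its error term, gives the second estimate. Finally, $\langle\xi\rangle=0$ because $Z$ is bounded. Thus $\frac{\varsigma^2}W\langle1_{\rm reg}\nabla\ln\psi_m\rangle=O(W^{-9/4})$. ∎

**Step 1: The lemma applies.** Take $Z=Y/W$, $\varsigma=\sigma$ and $\kappa=x$ in each block. In a regular slot, $\omega_i=O(W^{-1/10})$, so $w_i\to w$ uniformly.

Given activity, the gains of the block are independent and conditioned to be at least $b^{-6}$. This changes their law by $O(b^{-6})$ in total variation. The truncation in (6) has an exponentially small effect, because $\mathbb EH<\infty$. The moment conditions follow.

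The lemma also applies to $U/W_0$, with $m=1$, $\varsigma=\sigma_A$ and $\kappa=1$. If $\sigma_A=0$, then $U$ is constant and $v_0=\lambda-x$.

**Step 2: Backlog.** The activity rule keeps $|S_k-S_{k+1}|\le1$. Define nominal backlogs $\hat Q$ as follows.

| Location | Nominal backlog |
|---|---|
| MT | $A_{\max}+U+W-Y_1^{(1)}$ |
| Inside a block | $Y_i-Y_{i+1}$ |
| Between blocks $k$ and $k+1$ | $Y^{(k)}_m+W-Y_1^{(k+1)}+x(S_k-S_{k+1})$ |
| Server | last counter of the last block |

By Lemma 2, each is at least $W^{1/10}/(2\pi)-x$. For large $W$ this exceeds $x$ and every nominal transmission rate.

At a relay, $\hat Q_i$ changes by the nominal $r_i-r_{i+1}$. At the server, it changes by at least $r_K-x$, and $x\le\mu$. At the MT, it changes by at least $A-v-r_1$ and never falls below $A_{\max}$. Induction gives $Q_i\le\hat Q_i$ for all $i$ and $n$. The nominal backlogs sum to at most $n_B(W+x)+W_0+A_{\max}=Kb$.

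**Step 3: Inactive slots are rare, uniformly in $K$.** Let $B_k(n)$ indicate that some gain in block $k$ is below $b^{-6}$. These indicators are independent, and each has mean at most $p_0=Cb^{-6}$. The lag $L_k(n)=n-S_k(n)$ satisfies
$$L_k(n+1)=\max\{L_k(n)+B_k(n),\ L_{k-1}(n),\ L_{k+1}(n)\},$$
with absent neighbors omitted.

Unrolling this recursion, $L_k(n)\ge j$ requires $j$ events $B_{k_l}(t_l)=1$ with
$$n=t_0>t_1>\dots>t_j\ge0,\qquad k_0=k,\qquad|k_l-k_{l-1}|\le t_{l-1}-t_l .$$
By the arithmetic–geometric mean inequality, there are at most $\binom nj(3n/j)^j$ such choices. Hence
$$\Pr(L_k(n)\ge j)\le(3ep_0n^2/j^2)^j\le2^{-j}\qquad\text{for }j\ge5n\sqrt{p_0}.$$
Each block is therefore inactive in a fraction $O(b^{-3})$ of the slots.

**Step 4: Power.** The actual power is at most the nominal power. In a regular slot, the mean power of hop $i$ is at most
$$\Phi(x+\sigma^2\omega_i)+O(b^{-6})=\Phi(x)+w\sigma^2\omega_i+\big(\tfrac a2+o(1)\big)\sigma^4\omega_i^2+O(b^{-6}).$$
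In a recovery slot, $r_i\le2x$, so the mean power is at most $e^{2x}\mathbb E[H^{-1}\mid H\ge b^{-6}]=O(\ln b)$. By Lemma 2, a full block uses average power at most
$$m\Phi(x)+\frac{a\sigma^4\Lambda_m}{2W^2}+o(b^{-2}).$$
A shorter last block adds $O(b^{-2}/K)$ to the excess per hop.

Lemma 2 gives $\langle v_0^2\rangle\le(\lambda-x)^2+O(W_0^{-2})$, and Step 3 gives $\langle v^2\rangle\le\langle v_0^2\rangle+O(b^{-3})$. Since $W_0^{-2}=o(b^{-2})$ and $W\sim mb$,
$$\limsup b^2(\bar P-P^*)\le\frac{a\sigma^4\Lambda_m}{2m^3}=\Big(1+\frac1m\Big)\Big(1+\frac1{2m}\Big)\Gamma. \qquad∎$$

## Appendix C: Proof of Theorem 4

The second claim is (5) with $\gamma=1$. For the first, we use the following known result [18, Ch. 1]. The eigenangles $\theta\in[0,\pi]^N$ of a Haar matrix in $USp(2N)$ have density proportional to $\psi_N(\theta/\pi)^2$. The expected empirical law of $k$ consecutive spacings, multiplied by $N/\pi$, converges to $\mathsf G_k$.

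**Lemma 3 (Rigidity).** *Let $X$ have density $\phi_N^2$, where $\phi_N\in H_0^1(N\mathcal A_N)$ and $\int\sum_i(\partial\phi_N/\partial X_i)^2\le(1+o(1))\pi^2N/3$. Then, for $g\in C_c((0,\infty)^k)$,*
$$\frac1N\,\mathbb E\sum_{i=1}^{N-k}g(X_i-X_{i+1},\dots,X_{i+k-1}-X_{i+k})\to\int g\,d\mathsf G_k .$$

*Proof:* Extend $\phi_N/\sqrt{N!}$ antisymmetrically to a unit vector $\Psi$ in the fermionic Fock space over $L^2(0,N)$. We use the standard annihilation and creation operators $\mathbf a(f)$ and $\mathbf a^*(f)$. Their norms equal $\|f\|$, and their anticommutators are scalars.

Let $f_j(y)=\sqrt{2/N}\sin(\pi jy/N)$, and let $\Pi$ project onto the span of $f_1,\dots,f_N$. Put $\Psi_0=f_1\wedge\dots\wedge f_N$. The cited result proves the lemma for $\Psi_0$, so it suffices to compare $\Psi$ with $\Psi_0$.

*(a) Few modes are excited.* The numbers $n_j=\|\mathbf a(f_j)\Psi\|^2$ lie in $[0,1]$ and sum to $N$. The energy of $\Psi$ is $\sum_j(\pi j/N)^2n_j$. Let $D=\sum_{j>N}n_j=\sum_{j\le N}(1-n_j)$. For any $\delta>0$,
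$$o(N^3)\ge\sum_jj^2n_j-\sum_{j\le N}j^2\ge\sum_{j>N}(j^2-N^2)n_j\ge2\delta N^2(D-\delta N).$$
Hence $D=o(N)$.

*(b) Finitely many local modes.* Fix $L$ and $M$. Cut $(0,N)$ into $\lfloor N/L\rfloor$ intervals $I_t$ of length $L$ and a remainder. Let $f_{t,1},\dots,f_{t,M}$ be the first $M$ normalized Neumann cosines on $I_t$, and let $E_t$ be their span. Let $\mathcal B_t$ consist of the operators $\mathbf a((1-\Pi)f_{t,l})$ and $\mathbf a^*(\Pi f_{t,l})$. All of them annihilate $\Psi_0$.

Put $\beta_t^2=\sum_{B\in\mathcal B_t}\|B\Psi\|^2$. The functions $f_{t,l}$ are orthonormal, so $\sum_t\beta_t^2\le2D$.

Each $\mathbf a(f_{t,l})$ and each $\mathbf a^*(f_{t,l})$ is an element of $\mathcal B_t$ plus the adjoint of one. Consider an operator of norm at most one on the Fock space of $E_t$. It is a polynomial in these operators, with degree and coefficients bounded in terms of $M$. By anticommuting, we can write it as a scalar plus terms that either end in an element of $\mathcal B_t$ or begin with the adjoint of one. Its expectations in $\Psi$ and $\Psi_0$ therefore differ by at most $C_M\beta_t$.

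*(c) The remaining local modes are nearly empty.* Let $\mathsf J_t$ project onto the states with no particle in $L^2(I_t)\ominus E_t$. The operator $1-\mathsf J_t$ is bounded by the number of such particles. The cosine expansion then gives
$$\|(1-\mathsf J_t)\Psi\|^2\le\Big(\frac L{\pi M}\Big)^2\sum_i\int\Big|\frac{\partial\Psi}{\partial X_i}\Big|^21\{X_i\in I_t\}.$$
The average of this quantity over $t$ is $O(L^3/M^2)$. The same bound holds for $\Psi_0$.

Let $G$ be a function of the configuration in $I_t$ with $|G|\le1$. Then $\mathsf J_tG\mathsf J_t=\mathsf J_t\tilde G\mathsf J_t$, where $\tilde G$ is the compression of $G$ to the Fock space of $E_t$. The expectations of $G$ and $\tilde G$ in $\Psi$ differ by at most $4\|(1-\mathsf J_t)\Psi\|$, and likewise in $\Psi_0$.

Combining this with (b), the total variation distance between the two laws of the configuration in $I_t$, averaged over $t$, is at most
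$$C_M'\sqrt{LD/N}+CL^{3/2}/M .$$
Letting $N\to\infty$ and then $M\to\infty$ shows that this average tends to zero.

*(d) Spacings.* Suppose $|g|\le1$ and $g$ is supported in $[\delta,\infty)^k$. The sum of $g$ over the runs of $k+1$ consecutive points inside $I_t$ is a function of the configuration in $I_t$, and it is bounded by $L/\delta$. At most $k$ runs straddle each endpoint, and the remainder contributes at most $L/\delta$. By (c), the averages under $\Psi$ and $\Psi_0$ differ by at most $2k/L+o(1)$. Let $L\to\infty$. ∎

Now take any limit $(q_i)$ from Theorem 1, with $\gamma=1$, and put $\tau=T/N$. Given $T$, the vector $X/\tau$ has a root density in $H_0^1(N\mathcal A_N)$ almost surely. Write its energy as $e(T)\pi^2N/3$. The positive eigenfunction $\psi_N$ is the Dirichlet ground state, so $e(T)\ge1$ by (2).

By (4), $\mathbb E[e(T)/\tau^2]\le1+2/N$. Also $\mathbb E\tau\le1+1/N$. Therefore
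$$\mathbb E\frac{e(T)-1}{\tau^2}+\mathbb E[\tau^{-2}+2\tau-3]\le\frac4N .$$
Both integrands are nonnegative, and the second vanishes only at $\tau=1$. So $\tau\to1$ and $e(T)\to1$ in probability.

Apply Lemma 3 conditionally on $T$, and use the uniform continuity of $g$. This gives
$$\frac1N\sum_{i=1}^{N-k}\mathbb Eg(q_i,\dots,q_{i+k-1})\to\int g\,d\mathsf G_k .$$
By stationarity, every term of the sum equals $\mathbb Eg(q_1,\dots,q_k)$. Thus every subsequential limit has the marginal $\mathsf G_k$. ∎

## Appendix D: Proof of Theorem 5

We may assume $\delta:=\gamma-1\le1$. All constants below are absolute, and $o(1)$ refers to $N\to\infty$ with $R$ fixed. Take a limit $(q_i)$ from Theorem 1. By (4) for $j\ge2$, and by (4) and Hardy's inequality for $j=1$,
$$\mathbb E(q_1+\dots+q_j)^{-2}\le C/j^2. \tag{16}$$
For $N/4\le i\le3N/4$ and any $l$, it follows that
$$\mathbb E\Big[T^{-2}\sin^{-2}\frac{\pi(X_i+X_l)}{2T}\Big]\le C\,\mathbb E\big[X_i^{-2}+(T-X_i)^{-2}\big]\le\frac{C'}{N^2}. \tag{17}$$

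Let $\chi_i=\mathcal U(q_{i-R},\dots,q_{i+R-1})-\omega_i$. Letting $M\to\infty$ in (5) gives $\sum_{i=R}^{N-R}\mathbb E\chi_i^2\le40\delta N+60$. Combine this with (4) and (13), and average over $t\in[N/3,N/2]$. We find an integer $t$ in this range with
$$\sum_{i=t}^{t+5R}\Big(\mathbb E\chi_i^2+\|\partial_i\phi-\omega_i\phi\|^2\Big)\le CR\delta+o(1). \tag{18}$$
Define
$$\chi=\sum_{i=t}^{t+R-1}\chi_i,\qquad h_l=\Big(1-\frac{|l-t-4R|}R\Big)^+,\qquad\partial_h=\sum_lh_l\partial_l,\qquad\omega_h=\sum_lh_l\omega_l .$$
Note that $\sum_lh_l=R$.

**Step 1: The closed form responds to distant queues.** If $t\le i<t+R$ and $h_l\neq0$, then $2R<l-i<5R$. Hence the term $\mathcal U$ in $\chi_i$ does not depend on $X_l$. In contrast,
$$\partial_l\omega_i=\frac{\pi^2}{4T^2}\Big[\sin^{-2}\frac{\pi(X_i-X_l)}{2T}-\sin^{-2}\frac{\pi(X_i+X_l)}{2T}\Big].$$
The first term is at least $(X_i-X_l)^{-2}$. Jensen's inequality and (17) give $\mathbb E\,\partial_l\omega_i\ge(5R)^{-2}-o(1)$.

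Fix the other coordinates. As a function of $X_l$ on $[X_{l+1},X_{l-1}]$, $\chi_i$ is smooth and $\phi$ vanishes at both endpoints. Integration by parts gives $\mathbb E\,\partial_l\omega_i=2\int\chi_i\phi\,\partial_l\phi$. Summing over $i$ and $l$ with the weights $h_l$,
$$\frac1{25}-o(1)\le2\,(\mathbb E\chi^2)^{1/2}\,\|\partial_h\phi\|. \tag{19}$$
By (18) and the Cauchy–Schwarz inequality, $\mathbb E\chi^2\le CR^2\delta+o(1)$.

**Step 2: Bounding $\|\partial_h\phi\|$.** Integration by parts, justified by Hardy's inequality as in Appendix A, gives
$$\|\partial_h\phi\|^2=\|\partial_h\phi-\omega_h\phi\|^2-\mathbb E\,\partial_h\omega_h-\mathbb E\omega_h^2 .$$
The first term is at most $CR^2\delta+o(1)$ by (18). For the second,
$$-\partial_h\omega_h=\frac{\pi^2}{T^2}\sum_{\alpha\in\mathcal R}\frac{(\alpha\cdot h)^2}{\sin^2(\pi\alpha\cdot X/T)} .$$
By (17), the vectors $\mathbf e_i$ and $(\mathbf e_i+\mathbf e_l)/2$ contribute $O(R/N)$ in expectation. By (16), the remaining vectors contribute at most
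$$C\sum_{j\ge1}\frac1{j^2}\sum_i(h_i-h_{i+j})^2\le C'\sum_{j\ge1}\min\Big\{\frac1R,\frac R{j^2}\Big\}\le C''.$$
Thus $\|\partial_h\phi\|^2\le C(1+R^2\delta)+o(1)$.

Letting $N\to\infty$ in (19) yields $1\le CR^2\delta(1+R^2\delta)$. Hence $R^2\delta\ge c_1$ for an absolute constant $c_1>0$. ∎
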